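\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\mc}{MAXCUT}
\DeclareMathOperator{\rank}{rank}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{On rank and exactness in the Max-Cut SDP relaxation:\\ short proofs by centroids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The semidefinite relaxation of the maximum cut problem can have optimal solutions of high rank even when it is exact. Bhardwaj, Gogoi, Narayanan and Pathapati showed that the complete graph with edge weights $m_im_j$ has an optimal solution of rank $n-1$ whenever each of the $n$ positive numbers $m_i$ is smaller than the sum of the others. We prove this theorem in a few lines, by choosing $n$ orthogonal vectors that are equidistant from their weighted centroid. Centroids also give short proofs of the same authors' results on graph joins, complete multipartite graphs, vertex splitting and lexicographic products. All arguments are self-contained, and none uses semidefinite duality.
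\end{abstract}

\section{Introduction}

In the Maximum-Cut (Max-Cut) problem, the vertices of a graph with non-negative edge weights are to be labeled $+1$ or $-1$ so that the edges with differently labeled ends are as heavy as possible in total. Allowing unit vectors as labels gives the semidefinite programming (SDP) relaxation of Goemans and Williamson \cite{GW} and Poljak and Rendl \cite{PR}. The relaxation is \emph{exact} when the vectors achieve no more than the signs.

An exact relaxation may still have optimal solutions that do not come from cuts. Mirka and Williamson \cite{MW} asked whether, in the exact case, a unique maximum cut forces a unique SDP optimum, and whether every SDP optimum is a convex combination of rank-1 optima. Bhardwaj, Gogoi, Narayanan and Pathapati \cite{BGNP} answered both questions negatively. The general result behind their answers is a rank theorem for complete graphs with product weights \cite[Theorem~7]{BGNP}. We regard it as the main theorem of that paper, and our first purpose is to simplify its proof.

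\subsection{Overview and our contributions}

Product weights were studied by Delorme and Poljak \cite{DP1} and by Laurent and Poljak \cite{LP1}, who determined when they give an exact relaxation. The associated faces and null spaces of correlation matrices are treated in \cite{LP2,BP}. The substance of the rank theorem is the existence of unit vectors $v_1,\dots,v_n$ whose only linear dependence, up to a scalar, is $\sum_i m_iv_i=0$. The same statement arises in geometry, where the $v_i$ are the normals of a simplex with facet areas $m_i$. Abrosimov et al.\ \cite{AMMNR} trace that version to 1938. Table~\ref{tab:known} lists three earlier proofs.

\begin{table}[h]
\centering
\caption{Earlier proofs of the rank theorem or of its geometric form.}\label{tab:known}
\smallskip
\begin{tabular}{p{4.7cm}p{10cm}}
\toprule
\textbf{Source} & \textbf{Steps}\\
\midrule
Bhardwaj et al.\ \cite{BGNP}, after Delorme--Poljak \cite[Theorem~3.2]{DP1}
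& Introduce $n$ vectors orthogonal to $\m$; solve a linear system for positive coefficients that give a unit diagonal; compute a left null space to find the rank; supply a dual certificate.\\
\midrule
Abrosimov et al.\ \cite[Proposition~6]{AMMNR}
& Invoke the existence of a strictly convex planar polygon with prescribed sides; deform it into a full-dimensional one.\\
\midrule
Izumi \cite[Lemma~7.1]{Iz}
& Sort the lengths and induct on their number; choose an auxiliary length by cases; attach a triangle in a new dimension.\\
\bottomrule
\end{tabular}
\end{table}

Our contribution lies in the proofs. Apart from a mild extension in Theorem~\ref{thm:lex}, the numbered results are those of \cite{BGNP}.

\begin{enumerate}
\item \textit{The rank theorem.} Subtracting the weighted centroid from any $n$ linearly independent vectors produces both the required dependence and the required rank. Only the lengths remain to be equalized. For orthogonal vectors this is done one index at a time, by a one-line computation. There is no linear system, induction, deformation or case distinction. The matrix obtained turns out to be the one in \cite{BGNP}, now with a closed formula for its entries (Remark~\ref{rem:matrix}).

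\item \textit{Exactness and uniqueness for joins.} We bound the objective in terms of the centroids of the two sides and read uniqueness off the case of equality. This replaces the pseudo-inverses, Schur complements and primal--dual rank identity used in \cite{BGNP}.

\item \textit{Graph operations.} The other two theorems of \cite{BGNP}, on vertex splitting and lexicographic products, follow by averaging over the copies of each vertex.
\end{enumerate}

Points on mutually orthogonal axes are the vertices of an orthocentric simplex, a classical object whose centers are studied in \cite{EHM}. In that language, we choose the simplex so that its circumcenter has prescribed barycentric coordinates.

\section{Preliminaries}

Graphs are simple and have non-empty vertex sets. They are unweighted unless weights are mentioned. We write $G^c$ for the complement of $G$, $\mathcal L_G$ for its Laplacian, and $K(m_1,\dots,m_n)$ for the complete multipartite graph with parts of sizes $m_i$.

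For $\m\in\R^n_{>0}$ put $M=\sum_i m_i$. The graph $K_n$ is \emph{weighted by} $\m$ if $w_{ij}=m_im_j$. The vector $\m$ is \emph{non-dominating} if $2m_i<M$ for every $i$, which forces $n\ge3$. A partition $\{S,S^c\}$ of the indices is \emph{balanced} if $\sum_{i\in S}m_i=M/2$.

The \emph{join} $G_A\vee G_B$ of graphs on disjoint sets $A$ and $B$ consists of both graphs and all edges between $A$ and $B$. A \emph{vertex-split graph} $\widetilde G$ of a weighted graph $G$ has $p_i\ge1$ copies of each vertex $i$; for every edge $ij$ of $G$, each copy of $i$ is joined to each copy of $j$ with weight $w_{ij}/(p_ip_j)$. The \emph{lexicographic product} $G\bullet H$ has a copy of $H$ for each vertex of $G$, and two copies are completely joined when the corresponding vertices are adjacent.

\subsection{The relaxation in vector form}

The MAXCUT SDP maximizes $\frac14\ip{\mathcal L_G}{\X}$ over positive semidefinite matrices $\X$ with unit diagonal. Its value is denoted by $\phi(G)$. The feasible matrices are precisely the Gram matrices of families $v=(v_i)_{i\in V}$ of unit vectors, which we call \emph{assignments}. The rank of $\X$ is the dimension of the span of the $v_i$, and the objective equals
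\[
f_G(v)=\frac14\sum_{ij\in E}w_{ij}\|v_i-v_j\|^2=\frac12\sum_{ij\in E}w_{ij}\bigl(1-\ip{v_i}{v_j}\bigr).
\]
The maximum of $f_G$ over assignments with values $\pm1$ is $\mc(G)$, and $G$ is \emph{exact} if $\phi(G)=\mc(G)$. Uniqueness of an optimal solution always refers to the Gram matrix.

\section{Main Results}

We begin with the rank theorem.

\begin{theorem}[{\cite[Theorem~7]{BGNP}}]\label{thm:rank}
Let $G$ be $K_n$ weighted by a non-dominating vector $\m$. Then the MAXCUT SDP has an optimal solution $\X$ with
\[
\rank(\X)=n-1\qquad\text{and}\qquad \tfrac14\ip{\mathcal L_G}{\X}=\tfrac14M^2 .
\]
\end{theorem}

\begin{corollary}[{\cite[Corollary~8]{BGNP}}]\label{cor:hull}
If, in addition, $\m$ has at most $n-2$ balanced partitions, then $\X$ is not a convex combination of rank-1 optimal solutions.
\end{corollary}

\begin{example}
The vectors $(5,3,4,4)$ and $(2,2,4,4)$, taken from \cite{BGNP}, have one and two balanced partitions respectively. Both give exact graphs with an optimum of rank $3$. These are the counterexamples to the two questions of Mirka and Williamson.
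\end{example}

\subsection{Exactness and uniqueness for joins}

In the next two propositions, $G=G_A\vee G_B$, $a=|A|$ and $b=|B|$.

\begin{proposition}[{\cite[Proposition~1]{BGNP}}]\label{prop:equal}
If $a=b$, then $G$ is exact with value $a^2$. The optimal solution is unique if and only if $G_A^c$ or $G_B^c$ is connected.
\end{proposition}

\begin{proposition}[{\cite[Proposition~4]{BGNP}}]\label{prop:unequal}
If $a<b$ and all degrees in $G_B$ are at most $a/2$, then $G$ is exact with value $ab$, and the optimal solution is unique.
\end{proposition}

Complete multipartite graphs can be classified completely.

\begin{proposition}[{\cite[Proposition~11]{BGNP}}]\label{prop:multi}
Let $G=K(m_1,\dots,m_n)$ with $n\ge2$ and $m_1\le\dots\le m_n$.
\begin{enumerate}
\item If $2m_n\ge M$, then $G$ is exact with value $m_n(M-m_n)$, and the optimal solution is unique.
\item If $2m_n<M$, then $\phi(G)=M^2/4$, and $G$ is exact if and only if $\m$ has a balanced partition. When $G$ is exact, the optimal solution is not unique.
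\end{enumerate}
\end{proposition}

\subsection{Exactness under graph operations}

Both operations below replace each vertex $i$ by a set of copies. The \emph{lift} of an assignment $v$ gives the vector $v_i$ to every copy of $i$. Lifting leaves the span, and hence the rank, unchanged.

\begin{theorem}[{\cite{DP1,DP2}; \cite[Theorem~9 and Lemma~10]{BGNP}}]\label{thm:split}
If $\widetilde G$ is a vertex-split graph of a weighted graph $G$, then $\phi(\widetilde G)=\phi(G)$ and $\mc(\widetilde G)=\mc(G)$. In particular, one graph is exact if and only if the other is. Every optimal solution for $G$ lifts to an optimal solution for $\widetilde G$ of the same rank.
\end{theorem}

\begin{theorem}\label{thm:lex}
Let $G$ be an exact unweighted graph without isolated vertices. Form $\widehat G$ by replacing each vertex $i$ with a graph $H_i$ on $k$ vertices with edge weights in $[0,1]$, and each edge $ij$ with all unit-weight edges between $H_i$ and $H_j$. Then $\widehat G$ is exact and $\phi(\widehat G)=k^2\mc(G)$. Every optimal solution for $G$ lifts to an optimal solution for $\widehat G$ of the same rank.
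\end{theorem}

When all the $H_i$ are copies of one unweighted graph $H$, we have $\widehat G=G\bullet H$, and the statement is \cite[Theorem~12]{BGNP}.

\begin{remark}
After vertex splitting and rescaling, a split-decomposable graph in the sense of \cite[Definition~14]{BGNP} has the form $\widehat G$, with $G$ its skeleton. Theorems~\ref{thm:split} and~\ref{thm:lex} therefore show that it is exact if its skeleton is exact and has no isolated vertices. This is \cite[Proposition~15]{BGNP}, where the last condition is left implicit. The condition is needed: the disjoint union of $K(3,3)$ and $K_3$ is not exact, although it has a skeleton consisting of an edge and an isolated vertex.
\end{remark}

\section{Proofs}

The proof of Theorem~\ref{thm:rank} comes first and uses only the definitions. The later subsections concern the remaining results.

\subsection{Proof of Theorem~\ref{thm:rank}}

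Every assignment satisfies
\begin{equation}\label{eq:square}
4f_G(v)=\sum_{i,j=1}^n m_im_j\bigl(1-\ip{v_i}{v_j}\bigr)=M^2-\Bigl\|\sum_i m_iv_i\Bigr\|^2 ,
\end{equation}
because the terms with $i=j$ vanish. So an assignment with $\sum_i m_iv_i=0$ is optimal and has value $M^2/4$.

Since $M-2m_i>0$, we may take an orthogonal basis $q_1,\dots,q_n$ of $\R^n$ with
\[
\|q_i\|^2=\frac1{M-2m_i},\qquad\text{and put}\qquad c=\frac1M\sum_i m_iq_i .
\]
Orthogonality gives $\ip{q_i}{c}=\frac{m_i}{M}\|q_i\|^2$, so
\[
\|q_i-c\|^2=\Bigl(1-\frac{2m_i}{M}\Bigr)\|q_i\|^2+\|c\|^2=\frac1M+\|c\|^2 .
\]
Thus all the $q_i$ lie at the same distance $\rho>0$ from $c$. The unit vectors $v_i=(q_i-c)/\rho$ satisfy $\sum_i m_iv_i=0$. Their span has dimension at most $n-1$ by this relation, and at least $n-1$ because together with $c$ they span $\R^n$. Their Gram matrix is the required $\X$. \qed

\begin{remark}\label{rem:matrix}
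Put $r_i=1/(M-2m_i)$. For $i\ne j$ we have $\|q_i-q_j\|^2=r_i+r_j$, and so
\[
X_{ij}=1-\frac{r_i+r_j}{2\rho^2},\qquad \rho^2=\frac1M+\frac1{M^2}\sum_\ell m_\ell^2r_\ell .
\]
Expanding the $v_i$ in the basis $(q_\ell)$ gives $\X=(\rho M)^{-2}\sum_\ell m_\ell^2r_\ell\,\mathbf u^\ell(\mathbf u^\ell)^\top$, where $\mathbf u^\ell=\mathbf 1-(M/m_\ell)\mathbf e_\ell$. This is the matrix assembled in \cite{BGNP}. For example, $\m=(5,3,4,4)$ gives $\rho^2=47/480$ and $X_{12}=-17/47$, as found there.
\end{remark}

\subsubsection{Proof of Corollary~\ref{cor:hull}}

Since $\phi(G)=M^2/4$, identity \eqref{eq:square} shows that the rank-1 optima correspond to the balanced partitions. A convex combination of at most $n-2$ of them has rank at most $n-2$. \qed

\subsection{Three facts about centroids}

Fix an assignment $v$. For a non-empty vertex set $U$, let $z_U=\frac1{|U|}\sum_{i\in U}v_i$. The following facts are standard.

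\begin{enumerate}
\item Expanding the squares gives
\begin{equation}\label{eq:var}
\sum_{i\in U}\|v_i-z_U\|^2=|U|\bigl(1-\|z_U\|^2\bigr).
\end{equation}
Hence $\|z_U\|\le1$, with equality if and only if $v$ is constant on $U$.

\item In the same way, for disjoint non-empty sets $U$ and $W$,
\begin{equation}\label{eq:cross}
\sum_{i\in U,\,j\in W}\|v_i-v_j\|^2=2|U||W|\bigl(1-\ip{z_U}{z_W}\bigr).
\end{equation}

\item If $H$ is a graph on $U$ with edge weights in $[0,1]$, then
\begin{equation}\label{eq:inside}
4f_H(v)\le|U|^2\bigl(1-\|z_U\|^2\bigr).
\end{equation}
Indeed, by \eqref{eq:square} with all $m_i=1$, the right side is the sum of $\|v_i-v_j\|^2$ over all unordered pairs in $U$. For unweighted $H$, equality therefore holds if and only if $v$ is constant on each component of $H^c$.
\end{enumerate}

\subsection{Proof of Proposition~\ref{prop:equal}}

Let $V=A\cup B$. By \eqref{eq:inside}, $f_G(v)\le a^2(1-\|z_V\|^2)\le a^2$, and the cut $(A,B)$ has value $a^2$. So $G$ is exact, and $v$ is optimal if and only if $z_V=0$ and $v$ is constant on each component of $G^c$. These components are those of $G_A^c$ and of $G_B^c$.

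Suppose that $G_A^c$, say, is connected and that $v$ is optimal. Then $z_A$ is a unit vector and $z_B=-z_A$. By \eqref{eq:var}, $v$ equals $z_A$ on $A$ and $-z_A$ on $B$, which determines its Gram matrix.

If neither complement is connected, then $G^c$ has $n\ge4$ components. Their sizes $m_i$ are less than $a$ and sum to $2a$, so $\m$ is non-dominating. Give every vertex of the $i$th component the vector $v_i$ from the proof of Theorem~\ref{thm:rank}. Then $z_V=0$, so this is a second optimal solution, of rank $n-1\ge3$. \qed

\subsection{Proof of Proposition~\ref{prop:unequal}}

Put $\alpha=1-\|z_A\|^2\ge0$ and $\beta=1-\|z_B\|^2\ge0$. By \eqref{eq:cross}, the edges between $A$ and $B$ contribute
\[
2ab\bigl(1-\ip{z_A}{z_B}\bigr)=ab\bigl(4-\alpha-\beta-\|z_A+z_B\|^2\bigr)
\]
to $4f_G(v)$. By \eqref{eq:inside}, the edges of $G_A$ contribute at most $a^2\alpha$. By the degree bound and \eqref{eq:var}, the edges of $G_B$ contribute at most
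\[
\sum_{ij\in E(G_B)}2\bigl(\|v_i-z_B\|^2+\|v_j-z_B\|^2\bigr)\le a\sum_{i\in B}\|v_i-z_B\|^2=ab\beta .
\]
Adding the three contributions,
\[
4f_G(v)\le4ab-a(b-a)\alpha-ab\|z_A+z_B\|^2 .
\]
So the cut $(A,B)$, of value $ab$, is optimal, and every optimal assignment has $\alpha=0$ and $z_B=-z_A$. By \eqref{eq:var}, such an assignment equals $z_A$ on $A$ and $-z_A$ on $B$. \qed

\subsection{Proof of Theorem~\ref{thm:split}}

Lifting preserves the objective value. Conversely, given an assignment $v$ of $\widetilde G$, choose one copy of each vertex uniformly and independently. The chosen vectors form an assignment of $G$. For an edge $ij$, each pair of copies is chosen with probability $1/(p_ip_j)$, so the expected objective value is $f_{\widetilde G}(v)$. Some choice is therefore at least as good as $v$. Both passages send $\pm1$ assignments to $\pm1$ assignments. Hence $\phi$ and $\mc$ are unchanged, and lifts of optimal solutions are optimal. \qed

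\subsection{Proof of Proposition~\ref{prop:multi}}

If $2m_n\ge M$, let $B$ be a largest part and $A$ the remaining vertices. Then $G_B$ has no edges and $G_B^c$ is connected, so Proposition~\ref{prop:equal} or Proposition~\ref{prop:unequal} applies.

Suppose that $2m_n<M$. The graph $G$ is the vertex-split graph, with $p_i=m_i$, of $K_n$ weighted by $\m$. By Theorems~\ref{thm:rank} and~\ref{thm:split}, $\phi(G)=M^2/4$ and there is an optimum of rank $n-1\ge2$. By Theorem~\ref{thm:split} and \eqref{eq:square}, $\mc(G)=M^2/4$ if and only if $\m$ has a balanced partition. In that case there is also an optimum of rank $1$. \qed

\subsection{Proof of Theorem~\ref{thm:lex}}

Lifting multiplies the objective value by $k^2$ and sends cuts to cuts. As $G=(V,E)$ is exact, it suffices to show that $\phi(\widehat G)\le k^2\mc(G)$.

Let $x\in\{\pm1\}^V$ be a maximum cut of $G$, and define the integers $d_i=-x_i\sum_{j:\,ij\in E}x_j$. Then $2|E|+\sum_i d_i=4\mc(G)$. For arbitrary vectors $z=(z_i)_{i\in V}$ put
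\[
Q(z)=\sum_{i\in V}d_i\|z_i\|^2+2\sum_{ij\in E}\ip{z_i}{z_j}.
\]
For small $t>0$, the unit vectors $\bigl(x_i\sqrt{1-t\|z_i\|^2},\ \sqrt t\,z_i\bigr)$ form an assignment of $G$ with value $f_G(x)-\frac t4Q(z)+O(t^2)$. Exactness therefore gives $Q(z)\ge0$. Next, given $i$, choose a neighbor $j$, and take the scalars $z_i=1$ and $z_j=-s$, with all other entries zero. This gives $d_i\ge2s-d_js^2>0$ for small $s>0$. Hence $d_i\ge1$.

Now let $v$ be an assignment of $\widehat G$, and let $z_i$ be its centroid on $H_i$. Applying \eqref{eq:cross} and \eqref{eq:inside}, and then $d_i\ge1$ and $\|z_i\|\le1$, we obtain
\begin{align*}
\frac4{k^2}f_{\widehat G}(v)
&\le2\sum_{ij\in E}\bigl(1-\ip{z_i}{z_j}\bigr)+\sum_{i\in V}\bigl(1-\|z_i\|^2\bigr)\\
&\le2\sum_{ij\in E}\bigl(1-\ip{z_i}{z_j}\bigr)+\sum_{i\in V}d_i\bigl(1-\|z_i\|^2\bigr)\\
&=4\mc(G)-Q(z)\le4\mc(G).
\end{align*}
This is the required bound. \qed

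\begin{remark}
Up to a factor of $4$, $Q$ is the quadratic form of the usual dual slack matrix. The facts $Q\ge0$ and $d_i>0$ are known, and are derived from duality in \cite[Proposition~2.1]{BCN}. The proof in \cite{BGNP} also uses $d_i\ge1$, although the lemma it refers to records only $d_i\ge0$.
\end{remark}

\section{Concluding Remarks}

The rank theorem reduces to one observation: orthogonal vectors of squared lengths $1/(M-2m_i)$ are equidistant from their $\m$-weighted centroid. The hypothesis that $\m$ is non-dominating says exactly that these squared lengths are defined and positive. The results on joins and graph operations come from averaging the vectors over suitable vertex sets, and for joins the cases of equality decide uniqueness.

These arguments depend on the product or block structure of the graphs. For general weighted graphs, deciding whether a given cut is the unique SDP optimum is as hard as exact semidefinite feasibility \cite{BCN}. It would be interesting to find other classes of weights, for instance of the form $w_{ij}=\ip{y_i}{y_j}$ with $y_i$ in the plane, for which an optimum of maximum rank can be written down as directly.

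\end{document}
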